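# Bias of Empirical Risk Minimization for Piecewise Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the order of the bias of empirical risk minimization for losses with kinks and jumps. The bias decides how many independently trained models can usefully be averaged. For smooth losses it is found by a Taylor expansion, which is unavailable for $k$-means, ReLU networks, decision trees and hard-routed mixtures of experts. Under regularity and non-degeneracy conditions, we show that the bias from $n$ samples is $O(1/n)$ for continuous piecewise smooth losses, $O(n^{-2/3})$ for the zero-one loss, and $O(n^{-2/3}\log n)$ for losses with general jumps. The loss may be non-convex, its pieces may have curved boundaries and corners that move nonlinearly with the parameter, and ties may be broken arbitrarily. Both exponents are optimal. The best previous general exponent for losses with jumps was $5/12$. It follows that averaging over up to $\sqrt N$ machines retains the full-sample rate on $N$ samples for continuous losses, and that averaging improves the mean squared error from $N^{-2/3}$ to $N^{-4/5}$ for the zero-one loss.

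## 1 Introduction

One-shot averaging is the simplest method of distributed learning. It divides $N$ samples among $m$ machines, runs empirical risk minimization (ERM) on the $n=N/m$ samples of each machine, and averages the parameters. Averaging divides the variance by $m$ and leaves the bias unchanged, so the bias of ERM determines how far the method can go. When the loss has a Lipschitz Hessian, the bias is $O(1/n)$, and up to $\sqrt N$ machines can be used without loss in rate [16, 20].

Many losses are only piecewise smooth, and much less is known about them. If the loss has kinks, the remainder in the linear expansion of ERM has order $n^{-3/4}$, already for the sample median [8]. Bounding the bias by this remainder allows only $N^{1/3}$ machines. For linear quantile regression, $\sqrt N$ has been reached up to logarithms [19], but we know of no such result for non-convex problems like $k$-means or ReLU regression. If the loss has jumps, ERM typically converges at rate $n^{-1/3}$ and has no linear expansion at all [9]. Here the best general bias bound, due to Shi, Lu and Song [17], is $n^{-5/12}$ up to logarithms, which allows about $N^{1/7}$ machines. Banerjee, Durot and Sen [2] identify the bias as a main difficulty in such problems, and leave its optimal order open even in their one-dimensional setting.

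We treat kinks and jumps by a single argument. The answer is the same as for smooth losses: the bias of ERM is at most of the order of its mean squared error. This holds up to a constant for continuous losses and for the zero-one loss, and up to one logarithm for general jumps. We need no convexity, no linear structure and no correctly specified model. The result also covers models such as regression trees, in which some parameters move discontinuities and the others enter smoothly.

The proof does not approximate the distribution of ERM. It starts from the fact that translating the parameter does not change the minimum of the empirical risk. We perform the translation one sample at a time and follow the pieces of the loss as their boundaries move. This shows that the population gradient at the ERM has mean zero, up to the distance by which one extra sample can move the ERM. We then bound that distance by comparing expected minima at different sample sizes.

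## 2 Empirical Risk Minimization and One-Shot Averaging

An observation is a pair $W=(X,Y)$. The continuous part $X$ lies in a compact convex set $\Omega\subset\mathbb R^p$ with non-empty interior, and $Y$ lies in a Polish space. Let $\Theta\subset\mathbb R^d$ be a bounded Borel set and $\ell(\theta,w)$ a bounded Borel loss. For independent copies $W_1,W_2,\dots$ of $W$, put
$$R(\theta)=\mathbb E\,\ell(\theta,W),\qquad L_n(\theta)=\sum_{i=1}^n\ell(\theta,W_i).$$
Let $\theta^*$ minimize $R$. An *ERM* is any measurable, possibly randomized, $\hat\theta_n\in\Theta$ with $L_n(\hat\theta_n)\le\inf_\Theta L_n+1/n$. The tolerance ensures that an ERM exists.

The one-shot average $\bar\theta$ is the mean of $m$ independent copies of $\hat\theta_n$. It satisfies
$$|\mathbb E\hat\theta_n-\theta^*|^2\ \le\ \mathbb E|\bar\theta-\theta^*|^2\ \le\ \frac1m\,\mathbb E|\hat\theta_n-\theta^*|^2+|\mathbb E\hat\theta_n-\theta^*|^2. \tag{1}$$

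For a smooth loss, the last term is bounded by expanding the equation $\nabla L_n=0$. For the zero-one loss, $L_n$ is piecewise constant and this equation says nothing. The population gradient $\nabla R$ is still informative, and it comes entirely from the motion of the decision boundary. We will bound the bias through $\mathbb E\nabla R(\hat\theta_n)$.

## 3 Bias for Piecewise Smooth Losses

Fix a closed ball $B\subset\Theta$ centered at $\theta^*$ and constants $K\ge1\ge\kappa>0$. We write $\mathrm{ball}(x,r)$ for an open ball in $\mathbb R^p$. We make three assumptions.

**(A1) Data.** $W$ has a density $f(x,y)\le K$ with respect to $dx\,\nu(dy)$ for some probability measure $\nu$, and $f$ is $K$-Lipschitz in $x\in\Omega$.

**(A2) Pieces.** There are a Borel partition $\Omega_1,\dots,\Omega_J$ of $\Omega$ and bijections $T_\theta:\Omega\to\Omega$ such that, for $\theta\in B$,
$$\ell(\theta,x,y)=\sum_{j=1}^J\mathbf 1[x\in T_\theta(\Omega_j)]\;\ell_j(\theta,x,y).$$
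We call the sets $T_\theta(\Omega_j)$ *cells*, and require the following.

- (a) For every $y$, the function $\ell_j(\cdot,\cdot,y)$ on $B\times\Omega$ is bounded by $K$, and its gradient is bounded by $K$ and $K$-Lipschitz.
- (b) $T_{\theta^*}$ is the identity, and $\partial_\theta T_\theta(z)$ is bounded by $K$ and $K$-Lipschitz in $(\theta,z)$.
- (c) For every $z\in\Omega_j$ there is a unit vector $e$ such that $\mathrm{ball}(z+te,\kappa t)\subset\Omega_j$ for $0<t\le\kappa$.

**(A3) Risk.** $R$ is continuously differentiable on $B$, and $\nabla R(\theta)=H(\theta-\theta^*)+O(|\theta-\theta^*|^2)$ with $H$ positive definite. For every $\delta>0$, $\mathbb P(|\hat\theta_n-\theta^*|>\delta)=O(1/n)$.

Conditions (b) and (c) say that the cells deform regularly and have no cusps. Corners are allowed. Section 4 verifies these conditions for large classes of models. The last part of (A3) holds whenever $\theta^*$ is a well-separated minimizer and the losses form a VC-subgraph class.

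We consider the following cases. Write $\sigma^2(\theta,\theta')=\mathrm{Var}(\ell(\theta,W)-\ell(\theta',W))$ for $\theta,\theta'\in B$.

- **Continuous case.** $\ell(\cdot,w)$ is $K$-Lipschitz on $B$ for every $w$, and $\sigma^2(\theta,\theta')\ge\kappa|\theta-\theta'|^2$. Set $\gamma_n=\tau_n=1/n$.
- **Jump case.** $\theta=(\alpha,\beta)$, where the block $\beta$ may be absent, and $T_\theta$ depends only on $\alpha$. We require $\sigma^2(\theta,\theta')\ge\kappa|\alpha-\alpha'|$, and $\sigma^2(\theta,\theta')\ge\kappa|\beta-\beta'|^2$ when $\alpha=\alpha'$. Set $\gamma_n=n^{-2/3}$ and $\tau_n=n^{-2/3}\log n$.
- **Zero-one case.** This is the jump case with $\ell\in\{0,1\}$ and no $\beta$. Set $\gamma_n=\tau_n=n^{-2/3}$.

The variance bounds are non-degeneracy conditions of the usual kind. In the continuous case, the bound holds on a small ball if $\nabla_\theta\ell(\theta^*,W)$ has non-singular covariance. In the jump case, the first bound says that every change of $\alpha$ moves a discontinuity.

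**Theorem 1.** *Assume (A1)–(A3). In each of the three cases there are $c,C>0$ such that, for all large $n$,*
$$|\mathbb E\hat\theta_n-\theta^*|\le C\tau_n,$$
*while $\mathbb E|\hat\theta_n-\theta^*|^2\le C\gamma_n$ and $\mathbb P(|\hat\theta_n-\theta^*|^2\ge c\gamma_n)\ge c$.*

The last two bounds are the familiar rates, and they show that the mean squared error has order $\gamma_n$. The new statement is the first: although the error has size $\sqrt{\gamma_n}$, its mean is about the square of that. The proof is in the supplementary material.

One may ask whether further cancellation makes the bias smaller still. In general it does not. Every continuous or zero-one problem attains the bound after a change of coordinates.

**Proposition 2.** *For every problem in the continuous or zero-one case, there is a smooth change of parameter that preserves the assumptions and makes the bias at least $\gamma_n$ for all large $n$.*

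*Proof.* Take $c,C$ from Theorem 1, a unit vector $v$, and $\lambda=(C+2)/c^2$. Let
$$\psi(\theta)=\theta+\lambda\,\chi(\theta)\,|\theta-\theta^*|^2\,v,$$
where $\chi\ge0$ is a smooth bump equal to $1$ near $\theta^*$. Rescale $\chi$ to a small enough support in $B$ that $\psi-\mathrm{id}$ is $\frac12$-Lipschitz. Then $\psi$ is a diffeomorphism that preserves $\Theta$ and fixes $\theta^*$. The loss $\ell(\psi^{-1}(\cdot),w)$ satisfies the same assumptions with other constants, and $\psi(\hat\theta_n)$ is an ERM for it. Since $\chi(\hat\theta_n)=1$ with probability $1-o(1)$,
$$v\cdot\big(\mathbb E\psi(\hat\theta_n)-\theta^*\big)\ge-C\gamma_n+\lambda\,c\gamma_n\,(c-o(1))\ge\gamma_n.\qquad\square$$

Theorem 1 rests on two results. To state them, shrink $B$ and take $\Theta=B$, which Section A shows to be harmless. Define two sets of near-minimizers:
$$A=\{\theta:L_n(\theta)\le L_n(\hat\theta_n)+2K+1\},$$
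$$A'=\{\theta:L_n(\theta)\le L_n(\hat\theta_n)+K|\theta-\hat\theta_n|+1/n\}.$$
In the continuous and zero-one cases, let $\rho=\sup_{A'}|\theta-\hat\theta_n|$. In the general jump case, let $\rho$ be the larger of this number and $\rho_0=\sup_A|\alpha-\hat\alpha_n|$. The radius $\rho$ controls how far one additional sample can move the minimizer.

**Theorem 3.** $\ |\mathbb E\nabla R(\hat\theta_n)|\le C(\mathbb E\rho+\gamma_n)$.

This replaces the first-order condition. Given the first $n$ samples, the minimum over $n+1$ samples is a function of the last one, namely the lower envelope $w\mapsto\inf_\theta\{L_n(\theta)+\ell(\theta,w)\}$. We translate the parameter in the last term only. The mean of the envelope then changes through both the values of its pieces and the motion of its boundaries. The envelope may have very many pieces. Nevertheless, condition (c) lets us compare the rate of change with $\nabla R(\hat\theta_n)$ at a cost of only $O(\rho)$.

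**Theorem 4.** $\ \mathbb E\rho\le C\tau_n$.

If a distant parameter nearly ties with $\hat\theta_n$, then fresh samples often favor it, and refitting gains a noticeable amount. But the expected gain from refitting is only $O(\gamma_n)$ per fresh sample. So distant near-ties are rare.

Together with (1), Theorem 1 gives the performance of averaging.

**Corollary 5.** *We have $\mathbb E|\bar\theta-\theta^*|^2\le C(\gamma_n/m+\tau_n^2)$. With $N=mn$, the mean squared error is therefore*

- *$O(1/N)$ for all $m\le\sqrt N$ in the continuous case;*
- *$O(N^{-4/5})$ for $m\asymp N^{2/5}$ in the zero-one case, and the same up to logarithms in the jump case.*

*Suppose also that $\gamma_n^{-1/2}(\hat\theta_n-\theta^*)$ converges in law to a vector with covariance $\Sigma$. If $m\to\infty$ and $m\tau_n^2/\gamma_n\to0$, then $\sqrt{m/\gamma_n}\,(\bar\theta-\theta^*)$ converges in law to $\mathcal N(0,\Sigma)$.*

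By Proposition 2 and (1), the bound $O(\gamma_n/m)$ cannot be extended beyond the order of $\sqrt N$ and $N^{2/5}$ machines, respectively. In the jump case, ERM on the pooled data has mean squared error of order $N^{-2/3}$, and the bound of [17] gives about $N^{-5/7}$ for the average.

## 4 Examples

The geometric part of (A2) can be checked once for whole families of models. In the continuous case, read $\alpha$ as $\theta$.

**Theorem 6.** *Conditions (A2)(b) and (c) hold on a ball around $\theta^*$ in each of the following situations.*

1. *$\Omega$ is a polytope, cut into faces by finitely many functions that are affine in $x$ with coefficients real-analytic in $\alpha$ on a connected open set. Each cell is a full-dimensional face together with some faces of its boundary, assigned according to their sign vectors. The point $\alpha^*$ lies outside a closed null set that depends only on these functions and $\Omega$.*
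2. *The cells are $\{g(\alpha,\cdot)>0\}$ and $\{g(\alpha,\cdot)\le0\}$ for a smooth $g$. The zeros of $g(\alpha^*,\cdot)$ in $\Omega$ are interior points at which $\nabla_xg\neq0$.*

Theorem 1 thus applies to the following models at any generic optimum where the remaining assumptions hold. Symmetries must first be removed, for instance by ordering centers or normalizing weights, as they must be for any parameter averaging.

- **Continuous case.** Examples are $k$-means, support vector machines, quantile regression, and ReLU networks of any depth with the squared, logistic or hinge loss. For a network, list the affine function that each neuron computes under each activation pattern. Its coefficients are polynomials in the weights.
- **Zero-one case.** Examples are multiclass linear classifiers, nearest-prototype rules, intersections of halfspaces, axis-aligned and oblique decision trees, ReLU classifiers, and ellipsoids.
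- **Jump case.** Examples are regression trees, policy trees with real-valued rewards, and mixtures of smooth experts with a hard linear router. Here $\alpha$ holds the splits or the router, and $\beta$ holds any leaf values or expert weights.

For a concrete instance, let $X$ be uniform on $[-1,1]^2$ and let $Y\in\{0,1\}$ with $\mathbb P(Y=1\mid X=x)=\frac12(1+\min(x_1,x_2))$. For $\theta\in[-\frac12,\frac12]^2$, consider the depth-two tree that predicts $1$ when $x_1>\theta_1$ and $x_2>\theta_2$. Then $\theta^*=0$ and
$$\partial_1R(\theta)=\tfrac14\int_{\theta_2}^1\min(\theta_1,t)\,dt=\tfrac14\theta_1+O(|\theta|^2),$$
so $H=I/4$ by symmetry. Two such trees disagree with probability of order $|\theta-\theta'|$, and all the assumptions hold. The best tree on $N$ samples has excess risk of order $N^{-2/3}$. Averaging the thresholds of $N^{2/5}$ trees fitted to disjoint blocks gives excess risk $O(N^{-4/5})$.

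## 5 Related Work

Zhang, Duchi and Wainwright [20] and Rosenblatt and Nadler [16] analyze one-shot averaging for smooth losses. Volgushev, Chao and Cheng [19] treat quantile regression. For $k$-means, Pollard [15] proves a central limit theorem, which does not determine the order of the bias.

Kim and Pollard [9] developed cube-root asymptotics, and Bühlmann and Yu [3] studied their consequences for bagged tree splits. The work closest to ours is that of Shi, Lu and Song [17] and Banerjee, Durot and Sen [2], who discovered that averaging improves cube-root rates. The former bound the bias by $n^{-5/12}$, and by $n^{-5/9}$ in a one-dimensional case, up to logarithms. Their conditions are stated in terms of moments of the loss. Ours are geometric, and we do not claim our bound under their conditions alone. The latter prove a bias of $o(n^{-1/2})$ for the inverse of the isotonic regression estimator. Horowitz [7] and Chen *et al.* [5] obtain faster rates for linear classifiers by smoothing the loss, which requires a kernel and a bandwidth.

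Several ingredients of our proof have precedents. The derivative of the mean of a piecewise smooth function has an interior part and a moving-boundary part. This is the transport formula [6], which Lee, Yu and Yang [11] develop for gradient estimation. Lemma 9 is a finite-difference version for lower envelopes. Pimentel [14] studies the mean location of a maximum by differentiating the expected maximum. The relation between leave-one-out stability and generalization of ERM appears in [13], and the diameter of the set of near-minimizers is studied in [4, 10]. The monotonicity of expected minima in the sample size is from [12]. Sorting points by cone direction, as in Lemma 7, goes back to Gagliardo's decomposition of domains with the cone property [1].

## 6 Conclusion

For regular piecewise smooth losses, the bias of ERM is at most of the order of its mean squared error, up to a logarithm in the general jump case. This determines the exponent in the number of machines that one-shot averaging can use, both for losses with kinks and for losses with jumps.

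We do not know whether the logarithm is needed. Our constants depend on the dimensions, our covariates are bounded, and our estimator is a global minimizer. It would be useful to have versions for growing dimension, and for greedy procedures such as those used to grow trees.

---

# Supplementary Material

## A Preliminaries

Throughout, $n$ is large, and $c,C$ are positive constants that depend only on the problem and may change between lines. Partial infima of Borel functions are universally measurable, so the expectations below are defined. In the continuous case we set $\alpha=\theta$. In the jump case we use the norm $\max(|\alpha|,|\beta|)$ on parameters, so that balls are products. This changes only the constants. We abbreviate $\hat\theta=\hat\theta_n$ and $\mathcal E(\theta)=R(\theta)-R(\theta^*)$.

**Localization.** Shrink the radius $\delta$ of $B$ so that $K\delta\le\kappa/4$ and $\mathcal E(\theta)\ge c|\theta-\theta^*|^2$ on $B$. Whenever $\hat\theta\notin B$, replace it by an ERM over $B$. By (A3), this has probability $O(1/n)$, so it changes the quantities in Theorem 1 by $O(1/n)$. From now on $\Theta=B$. Since $K|\theta-\theta'|\le\frac12$ on $B$, we have $A'\subset A$. In the zero-one case, $\hat\theta$ is an exact minimizer and $A'$ is the set of exact minimizers.

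**Cones.** By (A2)(b), $T_\theta-\mathrm{id}$ is $(\kappa/4)$-Lipschitz. So $T_\theta^{-1}$ is $2$-Lipschitz. By the contraction principle, the image of any $\mathrm{ball}(z,s)\subset\Omega$ contains $\mathrm{ball}(T_\theta z,3s/4)$. With (A2)(c), it follows that every point $x$ of a cell $T_\theta(\Omega_j)$ has a unit vector $e$ such that $\mathrm{ball}(x+te,\kappa t/2)$ lies in that cell for $0<t\le\kappa$.

Call a function on $\Omega$ *regular* if, for some $\theta\in B$, it is $K$-Lipschitz on each cell $T_\theta(\Omega_j)$. For a function $u$ on $\Omega$, let
$$u^\varepsilon(x)=\inf\{u(x'):x'\in\Omega,\ |x'-x|<\varepsilon\}.$$

**Lemma 7.** *Let $u$ be a measurable function with oscillation at most $2K$ that is the infimum of a family of regular functions. Then $\int_\Omega(u-u^\varepsilon)\le C\varepsilon$ for all $\varepsilon>0$, with $C$ independent of the family.*

*Proof.* Subtract a constant so that $0\le u\le2K$. Fix a finite $(\kappa/4)$-net $e_1,\dots,e_I$ of the unit sphere. For each $g$ in the family and each $x'\in\Omega$, choose an index $i=i(g,x')$ such that $\mathrm{ball}(x'+se_i,\kappa s/4)$ lies in the cell of $g$ containing $x'$ for $0<s\le\kappa$. Put $\Lambda=2K/\kappa$, and for $z\in\mathbb R^p$ define
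$$u_i(z)=\min\Big(2K,\ \inf\big\{g(x')+\Lambda s:\ i(g,x')=i,\ s>0,\ |z-x'-se_i|<\kappa s/4\big\}\Big).$$
These functions are upper semicontinuous and take values in $[0,2K]$. With $t=4\varepsilon/\kappa$, they have three properties.

1. $u\le u_i$ on $\Omega$. If $s\le\kappa$, then $z$ is in the cell of $x'$, so $u(z)\le g(z)\le g(x')+2Ks$. If $s>\kappa$, then $g(x')+\Lambda s\ge2K$.
2. $u_i(z+te_i)\le u_i(z)+\Lambda t$. To see this, replace $s$ by $s+t$.
3. $\min_iu_i(x+te_i)\le u^\varepsilon(x)+\Lambda t$ for $x\in\Omega$. To see this, take $s=t$, any $g$, and any $x'$ with $|x-x'|<\varepsilon$.

Hence
$$u(x)-u^\varepsilon(x)\le\sum_{i=1}^I\big[u_i(x)-u_i(x+te_i)+\Lambda t\big],$$
because one term dominates the left side by 1 and 3, and all terms are non-negative by 2. The $i$-th term has integral at most $2K\,\mathrm{vol}(\Omega\setminus(\Omega+te_i))+\Lambda t\,\mathrm{vol}(\Omega)$. This is at most $Ct$, since $\Omega$ is bounded and convex. $\square$

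**Strips.** For $\theta_0\in B$ and $r>0$, let $S(\theta_0,r)$ be the set of $x\in\Omega$ at distance less than $2Kr$ from some cell $T_{\theta_0}(\Omega_j)$ that does not contain $x$. Lemma 7, applied to the indicator of the complement of each cell, gives
$$\mathrm{vol}\,S(\theta_0,r)\le Cr. \tag{2}$$
We have $|T_\theta z-T_{\theta_0}z|\le K|\alpha-\alpha_0|$. So a point $x\notin S(\theta_0,r)$ has the same cell index for all $\theta$ with $|\alpha-\alpha_0|\le r$. On this set of parameters, $\ell(\cdot,x,y)$ is a single smooth piece, and is $K$-Lipschitz.

**A moment bound.** Let $V$ be a sum of $k$ i.i.d. centered variables that are bounded by $D$ and have variance $\sigma^2$. If $k\sigma^2\ge D^2$, then $\mathbb EV^4\le kD^2\sigma^2+3k^2\sigma^4\le4k^2\sigma^4$. By Hölder's inequality,
$$\mathbb EV_+=\tfrac12\mathbb E|V|\ge\frac{(\mathbb EV^2)^{3/2}}{2(\mathbb EV^4)^{1/2}}\ge\frac{\sigma\sqrt k}{4}. \tag{3}$$

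**Rates.** Let $h=1$ in the continuous case and $h=\frac12$ otherwise, so that $\gamma_n^{h/2}n^{-1/2}=\gamma_n$. Put $\tilde L_n=L_n-L_n(\theta^*)$ and
$$\Xi(r)=\sup_{|\theta-\theta^*|\le r}\Big|\frac{\tilde L_n(\theta)}n-\mathcal E(\theta)\Big|,\qquad \Delta=\sup_{B}\Big(\frac{\mathcal E}2-\frac{\tilde L_n}n\Big),$$
$$\bar{\mathcal E}=\sup_A\mathcal E,\qquad M_n=-\mathbb E\inf_B\tilde L_n.$$

**Lemma 8.** *For $r\ge1/n$, $\|\Xi(r)\|_6\le Cr^hn^{-1/2}$. Moreover, $\|\Delta\|_2$, $\|\bar{\mathcal E}\|_2$ and $M_n/n$ are at most $C\gamma_n$.*

*Proof.* For a class $\mathcal F$ with envelope $F$, Theorems 2.14.2 and 2.14.5 of [18] give
$$\Big\|\sqrt n\sup_{g\in\mathcal F}|(P_n-P)g|\Big\|_6\le C\|F\|_2\int_0^1\sqrt{1+\log N_{[\,]}(\varepsilon\|F\|_2,\mathcal F,L_2(P))}\,d\varepsilon+Cn^{-1/3}\|F\|_6,$$
where $P_n$ is the empirical measure and $N_{[\,]}$ the bracketing number. We apply this to $\mathcal F=\{\ell(\theta,\cdot)-\ell(\theta^*,\cdot):|\theta-\theta^*|\le r\}$, and may assume $r\le\delta$.

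For $|\theta-\theta_0|\le s\le1$ we have $|\ell(\theta,\cdot)-\ell(\theta_0,\cdot)|\le F_{\theta_0,s}$. Here $F_{\theta_0,s}=Ks$ in the continuous case, and $F_{\theta_0,s}=Ks+2K\mathbf 1_{S(\theta_0,s)}$ otherwise. By (2), $\|F_{\theta_0,s}\|_2\le Cs^h$. Take $F=F_{\theta^*,r}+r^h$. Nets of the parameter ball give $N_{[\,]}(\varepsilon\|F\|_2)\le(C/\varepsilon)^{d/h}$. The norm $\|F\|_6$ is at most $Cr$ in the continuous case and $Cr^{1/6}$ otherwise, so $n^{-1/3}\|F\|_6\le Cr^h$ for $r\ge1/n$. This proves the first claim.

Let $r_j=2^j\sqrt{\gamma_n}$, so that $\|\Xi(r_j)\|_6\le C2^j\gamma_n$. Split $B$ into shells and use $(x-t)_+^2\le x^6/t^4$:
$$\mathbb E\Delta^2\le\mathbb E\,\Xi(r_0)^2+\sum_{j\ge1}\mathbb E\big(\Xi(r_j)-cr_j^2\big)_+^2\le C\gamma_n^2\sum_{j\ge0}2^{-2j}.$$
Finally, $\tilde L_n\le2K+2$ on $A$, so $\bar{\mathcal E}\le2\Delta+C/n$. Also $M_n/n\le\mathbb E\Delta$. $\square$

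## B Proof of Theorem 3

Let $B'$ be the closed ball of radius $\delta/2$ about $\theta^*$. Fix a unit vector $v$. For $0\le b<\delta/2$, put $\theta^b=\theta+bv$ if $\theta\in B'$, and $\theta^b=\theta$ otherwise. Thus $\theta^b\in B$ for all $\theta\in B$.

### B.1 Translating one sample

For a bounded Borel function $a$ on $B$, let
$$u_b(w)=\inf_{\theta\in B}\{a(\theta)+\ell(\theta^b,w)\}.$$
For $\theta_0\in B'$ and $r>0$, say that $(\theta_0,r)$ *localizes* $a$ if, for every $w=(x,y)$, the infimum defining $u_0(w)$ is unchanged when restricted to
$$\Gamma(x)=\begin{cases}\{\theta\in B':|\alpha-\alpha_0|\le r\}&\text{if }x\in S(\theta_0,r),\\ \{\theta\in B':|\theta-\theta_0|\le r\}&\text{otherwise.}\end{cases}$$

**Lemma 9.** *With $C$ independent of $a$, $b$, $\theta_0$ and $r$:*

1. $\mathbb E|u_b(W)-u_0(W)|\le Cb$.
2. *If $(\theta_0,r)$ localizes $a$, then* $\mathbb E[u_b(W)-u_0(W)]\le R(\theta_0^b)-R(\theta_0)+Cb(r+b)$.

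*Proof.* Fix $y$ and omit it from the notation. We integrate over $\nu$ at the end. Both $u_0$ and $u_b$ satisfy the hypotheses of Lemma 7.

The bijection $\varphi_\theta=T_{\theta^b}\circ T_\theta^{-1}$ carries each cell of $\theta$ onto the corresponding cell of $\theta^b$, and moves points by at most $Kb$. So
$$D_\theta(x)=\ell(\theta^b,\varphi_\theta x)-\ell(\theta,x)$$
is an increment of a single smooth piece, and $|D_\theta|\le Cb$.

With $\varepsilon=2Kb$, it follows that $u_b^\varepsilon\le u_0+Cb$ and $u_0^\varepsilon\le u_b+Cb$. Hence
$$|u_b-u_0|\le(u_b-u_b^\varepsilon)+(u_0-u_0^\varepsilon)+Cb.$$
Part 1 follows from Lemma 7 and $f\le K$.

For part 2, write $S=S(\theta_0,r)$ and $\varphi=\varphi_{\theta_0}$. For $\theta\in B'$,
$$\varphi_\theta x-x=\int_0^b(\partial_\theta T)_{\theta+sv}(T_\theta^{-1}x)\,v\,ds,\qquad|T_\theta^{-1}x-T_{\theta_0}^{-1}x|\le2K|\alpha-\alpha_0|.$$
So $\varphi-\mathrm{id}$ is $Cb$-Lipschitz. Also, for a suitable constant $C_1$ and $\varepsilon=C_1br$,
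$$|\varphi_\theta x-\varphi x|<\varepsilon\qquad\text{for }\theta\in\Gamma(x). \tag{4}$$

If $x\notin S$, all $\theta\in\Gamma(x)$ use the same piece $\ell_j$ at $x$, and
$$D_\theta(x)=b\,v\cdot\nabla_\theta\ell_j(\theta,x)+(\varphi_\theta x-x)\cdot\nabla_x\ell_j(\theta,x)+O(b^2).$$
If $x\in S$, we use $|D_\theta|\le Cb$. In both cases,
$$|D_\theta(x)-D_{\theta_0}(x)|\le Cb\,(r+b+\mathbf 1_S(x))\qquad\text{for }\theta\in\Gamma(x). \tag{5}$$

By (4), every $\theta\in\Gamma(x)$ satisfies
$$u_b^\varepsilon(\varphi x)\le u_b(\varphi_\theta x)\le a(\theta)+\ell(\theta,x)+D_\theta(x).$$
Take the infimum over $\Gamma(x)$ and use (5). With $g=u_0-\ell(\theta_0,\cdot)$, this gives
$$u_b^\varepsilon(\varphi x)-\ell(\theta_0^b,\varphi x)\le g(x)+Cb\,(r+b+\mathbf 1_S(x)). \tag{6}$$

Let $q(x)=f(\varphi x)\,|\det\nabla\varphi(x)|$. Since $\varphi$ is a bi-Lipschitz bijection of $\Omega$, we have $\int(F\circ\varphi)\,q=\int Ff$ for bounded measurable $F$. In particular $\int(q-f)=0$. By (A1), $|q-f|\le Cb$ almost everywhere. Multiply (6) by $q$, integrate, use (2), and subtract $\int gf$ from both sides:
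$$\int(u_b^\varepsilon-u_0)f\le\int\big(\ell(\theta_0^b,\cdot)-\ell(\theta_0,\cdot)\big)f+\int g\,(q-f)+Cb(r+b).$$

Off $S$, the set $\Gamma(x)$ does not depend on $x$, and $g$ is within $Kr$ of the infimum of $a$ over that set. On all of $\Omega$, the oscillation of $g$ is at most $4K$. We may subtract a constant from $g$ because $\int(q-f)=0$. Hence, by (2),
$$\Big|\int g\,(q-f)\Big|\le Cb\,(r+\mathrm{vol}\,S)\le Cbr.$$
Finally, Lemma 7 gives $\int(u_b-u_b^\varepsilon)f\le C\varepsilon\le Cbr$. Adding these bounds proves part 2. $\square$

Part 1 also holds when both infima are restricted to a non-empty Borel set $Q\subset B$. To see this, add a large constant to $a$ outside $Q$.

### B.2 Translating all samples

For $0\le i\le n$, define
$$a_i(\theta)=\sum_{k\le i}\ell(\theta^b,W_k)+\sum_{i<k\le n}\ell(\theta,W_k),$$
and let $u_{i,b}$ and $u_{i,0}$ be the envelopes built from $a=a_i$. The map $\theta\mapsto\theta^b$ sends $B$ into $B$, so translating all the terms of $L_{n+1}$ cannot lower its infimum. Translate them one at a time, and at each step relabel the i.i.d. samples so that the one being translated is $W_{n+1}$. This gives
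$$0\le\mathbb E\inf_\theta L_{n+1}(\theta^b)-\mathbb E\inf_\theta L_{n+1}(\theta)=\sum_{i=0}^n\mathbb E\big[u_{i,b}(W_{n+1})-u_{i,0}(W_{n+1})\big]. \tag{7}$$

Put $\eta=1/(4Kn)$, and partition $B$ into finitely many non-empty Borel sets $Q$ of diameter at most $\eta$. Applying Lemma 9(1) conditionally, once for each translated sample, gives
$$\mathbb E\Big|\inf_Qa_i-\inf_QL_n\Big|\le Cnb.$$
Let $\mathcal G_b$ be the event that all these differences, over all $Q$ and $i$, are less than $\eta$, and that $A$ lies within distance $\delta/4$ of $\theta^*$. For fixed $n$, Markov's inequality and Lemma 8 give
$$\limsup_{b\downarrow0}\mathbb P(\mathcal G_b^c)\le\mathbb P(\bar{\mathcal E}\ge c\delta^2)\le C\gamma_n. \tag{8}$$

**Claim.** *On $\mathcal G_b$, the pair $(\hat\theta,r)$ with $r=\rho+\eta$ localizes every $a_i$.*

*Proof.* Choose $\theta_1$ in the same $Q$ as $\hat\theta$ with $a_i(\theta_1)<L_n(\hat\theta)+\eta$. Fix $w=(x,y)$. Since $\eta\le\delta/4$, both $\hat\theta$ and $\theta_1$ lie in $\Gamma(x)$. So it suffices to show that $\Gamma(x)$ contains every $\theta$ with
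$$a_i(\theta)+\ell(\theta,w)<a_i(\theta_1)+\ell(\theta_1,w).$$
Given such a $\theta$, choose $\theta_2$ in the same $Q$ as $\theta$ with $L_n(\theta_2)<a_i(\theta)+\eta$. Then
$$L_n(\theta_2)<L_n(\hat\theta)+\ell(\theta_1,w)-\ell(\theta,w)+2\eta. \tag{9}$$
In particular $\theta_2\in A$, so $\theta\in B'$.

- *Continuous case.* We have $\ell(\theta_1,w)-\ell(\theta,w)\le K|\theta_2-\hat\theta|+2K\eta$. Since $(2K+2)\eta\le1/n$, (9) gives $\theta_2\in A'$. So $|\theta-\hat\theta|\le r$.
- *Jump case.* Since $\theta_2\in A$, we have $|\alpha-\hat\alpha|\le r$. If $x\notin S(\hat\theta,r)$, then $\theta$ and $\theta_1$ use the same piece at $x$, and the argument for the continuous case gives $|\theta-\hat\theta|\le r$.
- *Zero-one case.* All the sums are integers. The three strict inequalities that define $\theta_2$, $\theta$ and $\theta_1$ therefore give $L_n(\theta_2)\le a_i(\theta)\le a_i(\theta_1)\le L_n(\hat\theta)$. So $\theta_2\in A'$ and $|\theta-\hat\theta|\le r$. $\square$

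In (7), condition on $W_1,\dots,W_n$ and $\hat\theta$. On $\mathcal G_b$ use Lemma 9(2). Off $\mathcal G_b$ use Lemma 9(1) and $|R(\hat\theta^b)-R(\hat\theta)|\le Cb$. Dividing by $(n+1)b$ gives
$$0\le\mathbb E\,\frac{R(\hat\theta^b)-R(\hat\theta)}b+C\big(\mathbb E\rho+\eta+b+\mathbb P(\mathcal G_b^c)\big).$$
Let $b\downarrow0$ with $n$ fixed. By bounded convergence, (8), and $\mathbb P(\hat\theta\notin B')\le C\gamma_n$,
$$0\le v\cdot\mathbb E\nabla R(\hat\theta)+C(\mathbb E\rho+\gamma_n).$$
This holds for every unit vector $v$, which proves the theorem. $\square$

## C Proof of Theorem 4

Let $G_k=L_{n+k}(\hat\theta)-\inf_BL_{n+k}\ge0$ be the gain from refitting after $k$ fresh samples.

**Upper bound on the gain.** The function $\tilde L_{n+k}/(n+k)$ is the average of the corresponding functions over all subsamples of size $n$. The infimum of an average is at least the average of the infima, so $M_{n+k}/(n+k)\le M_n/n$. By Lemma 8, for every $k\ge1$,
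$$\mathbb EG_k\le-M_n+\frac1n+k\,\mathbb E\mathcal E(\hat\theta)+M_{n+k}\le\frac1n+k\Big(\mathbb E\bar{\mathcal E}+\frac{M_n}n\Big)\le Ck\gamma_n.$$
Let $\mathbb E'$ denote expectation over the fresh samples, and put $\Psi_k=\mathbb E'G_k+k\bar{\mathcal E}$. Then
$$\mathbb E\Psi_k\le Ck\gamma_n. \tag{10}$$

**Lower bound on the gain.** Fix the first $n$ samples, $\hat\theta$, and any $\theta'\in A$. Let $s\ge\max(0,L_n(\theta')-L_n(\hat\theta))$, and put
$$Z_i=\ell(\hat\theta,W_{n+i})-\ell(\theta',W_{n+i}),\qquad V=\sum_{i=1}^k(Z_i-\mathbb E'Z_i).$$
Comparing with $\theta'$ gives $G_k\ge(\sum_iZ_i-s)_+$. Also $\mathbb E'Z_i\ge-\bar{\mathcal E}$. Hence
$$\Psi_k\ge\mathbb E'V_+-s. \tag{11}$$

**Continuous case.** Let $\theta'\in A'$ and $t=|\theta'-\hat\theta|$. The centered summands are bounded by $2Kt$ and have variance at least $\kappa t^2$. With $k_0=\lceil64K^2/\kappa\rceil$ summands, (3) gives $\mathbb E'V_+\ge2Kt$. Taking $s=Kt+1/n$ in (11) gives $t\le\Psi_{k_0}+1/n$. This holds for all $\theta'\in A'$, so $\mathbb E\rho\le C\gamma_n$ by (10).

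**Zero-one case.** Let $\theta'\in A'$, $k=1$ and $s=0$. Since $|V|\le2$,
$$\mathbb E'V_+=\tfrac12\mathbb E'|V|\ge\tfrac14\mathbb E'V^2\ge\tfrac\kappa4|\theta'-\hat\theta|.$$
So $\rho\le4\Psi_1/\kappa$, and $\mathbb E\rho\le C\gamma_n$.

**Jump case.** Fix $t\in(0,1]$ and $k=\lceil256K^2/(\kappa t)\rceil$. If $\rho_0>t$, choose $\theta'\in A$ with $|\alpha'-\hat\alpha|>t$. The centered summands are bounded by $4K$ and have variance at least $\kappa t$, so (3) gives $\mathbb E'V_+\ge4K$. Taking $s=2K+1$ in (11) gives $\Psi_k\ge1$. By (10), $\mathbb P(\rho_0>t)\le C\gamma_n/t$. Since $\rho_0\le1$,
$$\mathbb E\rho_0\le\gamma_n+\int_{\gamma_n}^1\frac{C\gamma_n}t\,dt\le C\gamma_n\log n.$$

It remains to control $\beta$. Let $\theta'\in A'$, $t=|\beta'-\hat\beta|$ and $k=k_0$. Split $Z_i$ as
$$\big[\ell(\hat\alpha,\hat\beta,W_{n+i})-\ell(\hat\alpha,\beta',W_{n+i})\big]+\big[\ell(\hat\alpha,\beta',W_{n+i})-\ell(\alpha',\beta',W_{n+i})\big].$$
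The first bracket is bounded by $Kt$ and has variance at least $\kappa t^2$. The second has mean absolute value at most $C\rho_0$, by (2) and $A'\subset A$. So (3) gives $\mathbb E'V_+\ge2Kt-C\rho_0$. Taking $s=K(t+\rho_0)+1/n$ in (11) gives
$$t\le\Psi_{k_0}+C\rho_0+1/n.$$
Take the supremum over $A'$ and then expectations. This gives $\mathbb E\rho\le C\gamma_n\log n$. $\square$

## D Proofs of Theorem 1 and Corollary 5

Since $\hat\theta\in A$, we have $c|\hat\theta-\theta^*|^2\le\bar{\mathcal E}$. Lemma 8 gives
$$\mathbb E|\hat\theta-\theta^*|^4\le C\gamma_n^2, \tag{12}$$
and hence the bound on the mean squared error. By (A3),
$$H(\mathbb E\hat\theta-\theta^*)=\mathbb E\nabla R(\hat\theta)+O(\gamma_n).$$
Theorems 3 and 4 bound the right side by $C\tau_n$. This proves the bias bound.

For the lower bound on the error, fix a small $s>0$. Let $\theta'$ differ from $\theta^*$ only in $\alpha$, by distance $s\sqrt{\gamma_n}$. Applying (3) to the centered version of $-\tilde L_n(\theta')$ gives, for large $n$,
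$$M_n\ge\mathbb E\big(-\tilde L_n(\theta')\big)_+\ge\Big(\frac{\sqrt\kappa}4s^h-Cs^2\Big)n\gamma_n\ge c\,n\gamma_n.$$
On the other hand, for any fixed $\varepsilon>0$, the Cauchy–Schwarz inequality gives
$$\frac{M_n}n\le\frac1{n^2}+\mathbb E\,\Xi(\varepsilon\sqrt{\gamma_n})+\|\Delta\|_2\;\mathbb P\big(|\hat\theta-\theta^*|>\varepsilon\sqrt{\gamma_n}\big)^{1/2}.$$
By Lemma 8, the middle term is at most $C\varepsilon^h\gamma_n$, and $\|\Delta\|_2\le C\gamma_n$. For small $\varepsilon$, the probability is therefore bounded away from zero. This completes the proof of Theorem 1.

The error bounds in Corollary 5 follow from (1). For the limit theorem, note that $m=o(n)$. So, with probability tending to one, localization changes none of the $m$ estimators. By (12), the covariance of $\gamma_n^{-1/2}(\hat\theta-\theta^*)$ converges to $\Sigma$, and Lyapunov's theorem applies to the centered average. The scaled bias is at most $C\tau_n\sqrt{m/\gamma_n}$, which tends to zero. $\square$

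## E Proof of Theorem 6

**Part 1.** Add the affine functions that define the facets of $\Omega$ to the list. Consider the $p\times p$ minors of the matrix of linear coefficients, and the $(p+1)\times(p+1)$ minors of the full coefficient matrix. Each is analytic in $\alpha$. Exclude the zero sets of those that do not vanish identically. Their union is closed and null. Near any remaining $\alpha^*$, all these minors have constant sign.

Each vertex of the arrangement solves $p$ of the equations with a non-zero linear minor, so it is analytic in $\alpha$ by Cramer's rule. The value of any listed function at the vertex is, up to sign, a ratio of two of the minors. So the sign vectors of the vertices are constant near $\alpha^*$.

Say that a vertex *conforms* to a sign vector $\omega$ if its non-zero signs agree with $\omega$. The closure of a face of the arrangement in $\Omega$ is the convex hull of the vertices that conform to its sign vector. A sign vector $\omega$ occurs in $\Omega$ exactly when some vertex in $\Omega$ conforms to it and each non-zero entry of $\omega$ is attained by such a vertex. Thus the faces and their incidences are constant near $\alpha^*$. The average $c_\omega(\alpha)$ of the vertices of each face is analytic in $\alpha$.

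The barycentric subdivisions of $\Omega$, with vertices $c_\omega(\alpha)$, therefore all have the same combinatorial type. Let $\lambda_\omega$ be the piecewise affine hat functions of the subdivision at $\alpha^*$, and define
$$T_\theta(z)=\sum_\omega\lambda_\omega(z)\,c_\omega(\alpha).$$
This is a simplicial homeomorphism of $\Omega$ that maps each face onto the face with the same sign vector. The $\lambda_\omega$ are Lipschitz and the $c_\omega$ are analytic, so (b) holds. Each cell lies between a full-dimensional convex polytope and its interior. Joining any of its points to a fixed ball in that interior gives (c).

**Part 2.** Put $g_t=g(\alpha^*+t(\alpha-\alpha^*),\cdot)$. Choose a smooth cutoff $\chi$ that equals $1$ near the zeros of $g_0$ in $\Omega$ and is compactly supported in the part of the interior where $\nabla g_0\ne0$. For $\alpha$ near $\alpha^*$, let $T_\theta$ be the time-one map of
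$$\dot x=-\chi(x)\,\partial_tg_t(x)\,\frac{\nabla g_t(x)}{|\nabla g_t(x)|^2}.$$
This is a diffeomorphism of $\Omega$, smooth in $(\alpha,z)$, and equal to the identity at $\alpha^*$. Along a trajectory, $\frac d{dt}g_t(x)=(1-\chi)\,\partial_tg_t$, which vanishes near the zeros of $g_t$. So the flow preserves the sign of $g_t$, and (b) holds. The cells are bounded by a compact smooth hypersurface and by the boundary of the convex set $\Omega$. These are disjoint, so (c) holds. $\square$
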